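# A Sharp Restricted Isometry Threshold for Chebyshev Chaotic Measurement Matrices at Growing Sublinear Sparsity, without an Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** A measurement matrix for compressed sensing can be filled, column by column, with samples of one Chebyshev chaotic sequence. Its restricted isometry property (RIP) has been derived by assuming that the samples are independent, although each is a polynomial in the previous one. We remove this assumption and determine the required number of measurements to first order. Draw the initial value from the invariant density, fix $\delta\in(0,1)$, and let $K$ and $N/K$ tend to infinity. For every order $q\ge2$ and every sample distance $d\ge1$, the $K$-order RIP of the $M\times N$ matrix with constant $\delta$ has a sharp threshold at $M^*=2K\log(N/K)/(\delta-\log(1+\delta))$. In particular, discarding samples does not lower the threshold. For fixed $\delta,q,d$ and $M$ of order $M^*$, sufficiency also holds for a random periodic orbit computed exactly with integers of $O(K\log K\log(N/K))$ bits. When $q^d\ge4$, we find the exponential rate of the failure probability above the threshold. We also show that, for $q^d\ge4$, fixed $K$ and $N\to\infty$, the matrix attains the RIP with strictly fewer measurements than a Gaussian matrix.

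**Keywords:** compressed sensing; measurement matrix; Chebyshev chaotic sequence; RIP; sharp threshold

## 1. Introduction

Compressed sensing [1] recovers a vector $x\in\mathbb R^N$ with at most $K$ non-zero entries from $M$ linear measurements

$$y=\Phi x. \tag{1}$$

The usual guarantee of recovery is the following condition [2].

**Definition 1.** The restricted isometry constant of $\Phi$ is

$$\delta_K=\max\{\,|\|\Phi x\|^2-1| : x\text{ is }K\text{-sparse},\ \|x\|=1\}, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. The matrix has the $K$-order RIP with constant $\delta$ if $\delta_K\le\delta$.

Gaussian and Bernoulli matrices have the RIP with $M=O(K\log(eN/K))$ [3], but all their entries must be stored. A chaotic matrix is determined by one initial value. Yu et al. [4] used the Logistic sequence with sample distance 15, and Gan et al. [5] used Chebyshev sequences. Yi, Cui, Miao and Wu [6] reduced the sample distance to 5 with the Chebyshev sequence of order 8. Their main result, [6, Theorem 2], gives the RIP for $K\le O(M/\log(N/K))$ on the assumption that the samples are independent.

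That assumption holds at no sample distance. Moreover, the RIP depends on exponentially small probabilities, and on that scale sums along such an orbit differ from independent sums [7]. General results for dependent entries [8,9] give the right order of $M$ under suitable hypotheses, with unspecified constants.

Precise constants have been studied mainly for Gaussian matrices. Bah and Tanner [10] give upper bounds, and Li, Xu and Gu [11] give lower bounds of the same order. Cai, Jiang and Li [12] obtain exact asymptotics when $K$ grows slowly and $\delta_K\to0$. The closest result is that of Dong, Jiang, Pham and Yao [13], who find the Gaussian threshold $2K\log N/(\delta-\log(1+\delta))$ for fixed $K$. In another direction, Bandeira et al. [14] and Rao [15] construct RIP matrices from short seeds. Rao uses $O(K\log K\log(N/K))$ bits and obtains the optimal order of $M$, with an unspecified constant.

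This paper analyzes the matrix of [6] with its true, dependent entries. There are three contributions.

- For a random initial value, fixed $\delta\in(0,1)$ and large $K$ and $N/K$, we prove matching sufficient and necessary conditions on $M$. They hold for all $q\ge2$ and $d\ge1$ (Theorem 2).
- We give explicit bounds for all $K$, $M$ and $N$ (Theorem 3). For $q^d\ge4$ they yield the exact failure exponent when $K,N/K\to\infty$, and a strict gain over Gaussian matrices when $K$ is fixed.
- We show that the sufficient conditions, including the sharp constant, hold for a random periodic orbit whose seed has the same order of length as Rao's (Theorem 4).

Several tools are borrowed. The reversed martingale of an expanding map goes back to Gordin [16]. Adhikari and Lemm [17] resampled digits to study matrices generated by the doubling map. Gaussian comparison of exponential moments is used in [6,18]. Truncating a second moment is a standard device, and amplifying it by concentration is due to Frieze [19]. Our treatment of short seeds combines the moment method of [14,15] with random prime fingerprinting [20].

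Section 2 describes the dependence in the sequence. Section 3 constructs the matrix and analyzes its RIP. Section 4 draws consequences, and Section 5 concludes. Theorem 1 and the lemmas are proved in the appendices.

## 2. Chebyshev Chaotic Sequence and Sample Distance

### 2.1. Chebyshev Chaotic Sequence

For an integer $q\ge2$, let $z_{n+1}=\cos(q\arccos z_n)$. If $z_0=\cos2\pi\theta$, then

$$z_n=\cos(2\pi q^n\theta). \tag{3}$$

The case $q=2$ is the Logistic map with parameter 4, after an affine change of variable. We consider two choices of $\theta$.

- **Continuous seed.** $\theta$ is uniform on $[0,1)$, so $z_0$ has the invariant density $1/(\pi\sqrt{1-z^2})$.
- **Finite seed of size $P\ge2$.** $\theta=a/p$, where $p$ is uniform among the primes in $[P,2P]$ and $a$ is uniform in $\{0,\dots,p-1\}$.

Unless the finite seed is named, all probabilities and expectations refer to the continuous seed.

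### 2.2. The Source of Randomness in Chebyshev Chaos

Put $Q=q^d$ and $\theta_i=Q^{i-1}\theta \bmod 1$. The samples at distance $d$ are $z_{d(i-1)}=\cos2\pi\theta_i$. The base-$Q$ digits $\xi_1,\xi_2,\dots$ of $\theta$ are independent and uniform on $\{0,\dots,Q-1\}$, and

$$\theta_i=(\xi_i+\theta_{i+1})/Q. \tag{4}$$

Thus the sequence is deterministic forward in time, while each backward step uses one fresh digit.

### 2.3. Conditional Statistics and Sample Distance

The next theorem describes one backward step. It takes the place of the independence assumption.

**Theorem 1.** *Let $t\in[0,1]$, let $\xi$ be uniform on $\{0,\dots,Q-1\}$, and put $V=\sqrt2\cos(2\pi(\xi+t)/Q)$. For all real $\lambda$:*

*(a) $EV=0$ and $EV^2=1+\mathbf 1_{Q=2}\cos2\pi t$;*

*(b) $Ee^{\lambda V}\le e^{\lambda^2}$;*

*(c) if $Q\ge4$, then $Ee^{\lambda V}\le\cosh^2(\lambda/\sqrt2)$.*

**Proof.** See Appendix A.

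Part (c) fails for $Q=2,3$. Part (b) is twice the Gaussian bound in the exponent. We will see that this is just enough to cover all $\delta<1$.

## 3. Construction of the Measurement Matrix and RIP Analysis

### 3.1. Construction of the Measurement Matrix

Algorithm 1 produces the matrix of [6], with any sample distance allowed.

> **Algorithm 1.** The Chebyshev chaotic measurement matrix.
>
> **Input:** $M$, $N$, order $q\ge2$, sample distance $d\ge1$, seed $\theta$.
>
> 1. Set $Q=q^d$ and $\theta_1=\theta$.
> 2. Compute $\theta_{i+1}=Q\theta_i \bmod 1$ for $i<MN$. For a finite seed, this is the integer recursion $a\mapsto Qa \bmod p$.
> 3. Set $\Phi_{m,j}=\sqrt{2/M}\,\cos2\pi\theta_{(j-1)M+m}$.
>
> **Output:** $\Phi\in\mathbb R^{M\times N}$.

### 3.2. RIP Analysis

Logarithms are natural. Define

$$I(s)=\frac{s-\log(1+s)}2,\qquad M^*=\frac{K\log(N/K)}{I(\delta)}. \tag{5}$$

Our main result is the following.

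**Theorem 2.** *Let $\delta,\varepsilon\in(0,1)$. There are $L,c>0$, depending only on $\delta$ and $\varepsilon$, such that for all $q\ge2$, $d\ge1$, $K\ge L$ and $N\ge LK$, with the continuous seed:*

*(a) if $M\ge(1+\varepsilon)M^*$, then $\Pr(\delta_K\le\delta)\ge1-e^{-cM}$;*

*(b) if $M\le(1-\varepsilon)M^*$, then $\Pr(\delta_K\le\delta)\le e^{-cM}$.*

The next bounds have no restriction on the sizes. The first is of the kind given by [8,9] and serves mainly as a tool.

**Theorem 3.** *Let $1\le K\le N$, $M\ge1$ and $\delta\in(0,1)$, with the continuous seed.*

*(a) For every $Q\ge2$,*

$$\Pr(\delta_K>\delta)\le2\left(\frac{10eN}K\right)^Ke^{-\delta^2M/2064}.$$

*(b) If $Q\ge4$, $\nu\in(0,1/2)$ and $s=(1-2\nu)\delta$, then*

$$\Pr(\delta_K>\delta)\le2\left(\frac{3e^8N}{\nu K}\right)^K\exp\left[-M\left(I(s)+\frac{s^2}{48K}\right)\right].$$

**Theorem 4.** *For each $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. For a finite seed of size $P\ge(2K)^{CM}N\log Q$, Theorem 2(a) holds, and Theorem 3 holds with its right-hand sides doubled.*

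We first fix notation. Let $X=\sqrt M\,\Phi$. The letters $g,g_1,g_2,g_3$ denote independent standard normal variables. We use the identities

$$e^{\alpha t^2}=Ee^{\sqrt{2\alpha}\,gt}\quad(\alpha\ge0),\qquad Ee^{\alpha(w+\sqrt b\,g)^2}=\frac{e^{\alpha w^2/(1-2\alpha b)}}{\sqrt{1-2\alpha b}}\quad(2\alpha b<1). \tag{6}$$

For $s\in(0,1)$ and $\alpha=s/(2(1+s))$ we have

$$\alpha<\tfrac14,\qquad 1-2\alpha=\frac1{1+s},\qquad I(s)=\alpha(1+s)+\tfrac12\log(1-2\alpha). \tag{7}$$

To separate the columns, take independent uniform variables $U_1,\dots,U_N$ on $[0,1)$, independent of $\theta$. Define

$$\varphi_{M+1,j}=U_j,\qquad \varphi_{m,j}=\frac{\xi_{(j-1)M+m}+\varphi_{m+1,j}}Q,\qquad \tilde X_{m,j}=\sqrt2\cos2\pi\varphi_{m,j}\quad(m\le M).$$

Let $\mathcal F_m$ be generated by the $\varphi_{l,j}$ with $l\ge m$, and let $\mathcal F_{M+2}$ be trivial. Put

$$Y_m(v)=(\tilde Xv)_m,\qquad D_m(v)=\mathbf 1_{Q=2}\sum_jv_j^2\cos2\pi\varphi_{m,j}.$$

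Given $\mathcal F_{m+1}$, the entries of row $m$ of $\tilde X$ are independent and distributed as in Theorem 1. Hence $Y_m(v)$ and $D_m(v)$ have conditional mean zero. By Theorem 1 and (6), for $\|v\|\le1$ and $0\le\alpha<1/4$,

$$E[Y_m(v)^2\mid\mathcal F_{m+1}]=\|v\|^2+D_{m+1}(v)\le2,\qquad E[e^{\alpha Y_m(v)^2}\mid\mathcal F_{m+1}]\le(1-4\alpha)^{-1/2}. \tag{8}$$

The plan is as follows. Lemma 1 passes from $X$ to $\tilde X$, and Lemma 2 gives Theorem 3. Lemma 3 shows that vectors with small coordinates see Gaussian rows, even on the exponential scale. For Theorem 2(a) we combine this with Theorem 3(a), which controls the few large coordinates. For Theorem 2(b), Lemma 4 finds a violation of the RIP with probability that is not too small, and Lemma 5 amplifies that probability.

**Lemma 1.** *If $x$ is $K$-sparse and $\|x\|\le1$, then $|\|Xx\|^2-\|\tilde Xx\|^2|\le8\pi K$.*

**Lemma 2.** *Let $x$ be a $K$-sparse unit vector.*

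*(a) For $|\alpha|\le1/16$, we have $Ee^{\alpha(\|Xx\|^2-M)}\le\exp(129\alpha^2M+8\pi K|\alpha|)$.*

*(b) For $Q\ge4$ and $0\le\alpha\le1/4$, we have $Ee^{\pm\alpha(\|Xx\|^2-M)}\le e^{2\pi K}\left[(1-2\alpha)^{-1/2}e^{-\alpha-\alpha^2/(3K)}\right]^M$.*

**Proof of Lemmas 1 and 2.** See Appendix B.

**Lemma 3.** *Fix $\eta\in(0,1)$, $\gamma>1$, $B\ge1$ and a function $\ell:(0,\infty)\to(0,\infty)$. There is $\tau>0$, depending only on these data, with the following property.*

*Let $u,v_1,v_2,v_3$ have disjoint supports and norms at most 1, with $\|v_i\|_\infty\le\tau$. Let $f:\mathbb R^4\to(0,\infty)$ be bounded by $\ell(R)$ and $\ell(R)$-Lipschitz on each cube $[-R,R]^4$. Put*

$$f_m=f(Y_m(u),Y_m(v_1),Y_m(v_2),Y_m(v_3)),\qquad h(w)=Ef(w,\|v_1\|g_1,\|v_2\|g_2,\|v_3\|g_3),$$

*and assume $E[f_m^\gamma\mid\mathcal F_{m+1}]\le B$ for all $m\le M$.*

*(a) If $h\le H$ everywhere and $H\ge1/2$, then $E\prod_{m\le M}f_m\le2H^Me^{\eta M}$.*

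*(b) If $u=0$, $f\le B$ and $h(0)\ge1/2$, then $E\prod_{m\le M}f_m\ge\frac12h(0)^Me^{-\eta M}$.*

**Proof.** See Appendix C.

Suppose $kn\le N$, and split the first $kn$ columns into $k$ blocks of size $n$. For $\omega\in\{1,\dots,n\}^k$, let $x_\omega$ equal $k^{-1/2}$ at position $\omega_i$ of block $i$, for each $i$, and zero elsewhere. Put $F=\max_\omega\|\tilde Xx_\omega\|$.

**Lemma 4.** *For $0<\zeta<s<1$ there is $k_0=k_0(s,\zeta)$ such that, if $k_0\le k\le\zeta^2M/200$, then*

$$\Pr\left(F^2\ge(1+s-\zeta)M\right)\ge e^{-\zeta M}\min\{1,\ n^ke^{-MI(s)}\}.$$

**Lemma 5.** *For $t<t'$, we have $\Pr(F\le t)\Pr(F\ge t')\le e^{-(t'-t)^2/1296}$.*

**Proof of Lemmas 4 and 5.** See Appendix D.

**Lemma 6.** *For each $B\ge1$ there is $C$ with the following property. Let $x,u$ be $K$-sparse with norms at most 1, and let $T=\alpha_1\|Xx\|^2+\alpha_2\|Xu\|^2$ with $|\alpha_1|+|\alpha_2|\le1$. Suppose $Ee^{-T}\le e^{BM}$ and $|t|\le M$. For a finite seed of size $P\ge(2K)^{CM}N\log Q$,*

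$$\Pr\nolimits_{\rm fin}(T\ge t)\le e^{-t}Ee^T+e^{-M}.$$

*Both expectations refer to the continuous seed.*

**Proof.** See Appendix E.

**Proof of Theorem 3.** Take a $\nu$-net of the unit sphere on each support of size $K$. By [21, Lemmas 5.2 and 5.4], their union $\mathcal N$ can be chosen so that

$$|\mathcal N|\le\left(\frac{eN}K\right)^K\left(1+\frac2\nu\right)^K,\qquad \delta_K\le\frac1{1-2\nu}\max_{x\in\mathcal N}|\|\Phi x\|^2-1|.$$

Put $s=(1-2\nu)\delta$. If $\delta_K>\delta$, then for some $x\in\mathcal N$ and $\sigma\in\{1,-1\}$,

$$\sigma(\|Xx\|^2-M)\ge sM. \tag{9}$$

For (a), take $\nu=1/4$ and $\alpha=s/258$. By Lemma 2(a) and Markov's inequality, (9) has probability at most $\exp(-\delta^2M/2064+K/10)$. A union bound and $9e^{1/10}<10$ give (a).

For (b), take $\alpha=s/(2(1+s))\ge s/4$. By Lemma 2(b) and (7), the probability of (9) is at most $\exp[2\pi K-M(I(s)+s^2/(48K))]$. A union bound and $1+2\pi<8$ give (b). $\square$

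**Proof of Theorem 2(a).** Choose $s\in(0,\delta)$ with $(1+\varepsilon)I(s)\ge(1+\varepsilon/2)I(\delta)$. Define $\nu$ by $s=(1-2\nu)\delta$, and put $\alpha=s/(2(1+s))$ and $\eta=\varepsilon I(s)/12$. The hypothesis gives

$$K\log(N/K)\le\frac{MI(s)}{1+\varepsilon/2}\le MI(s)-4\eta M. \tag{10}$$

Let $\tau>0$ be specified below. For $x\in\mathcal N$, write $x=u+v$, where $u$ keeps the coordinates with $|x_j|>\tau$. Then $u$ is $K_0$-sparse, with $K_0=\lceil\tau^{-2}\rceil$. Put $b=\|v\|^2$. For $\sigma=\pm1$ define

$$\beta=\frac{\sigma\alpha}{1-2\sigma\alpha b},\qquad T=\sigma\alpha\|Xx\|^2-\beta\|Xu\|^2.$$

Note that $|\beta|\le1/2$.

Apply Lemma 3 to $u$ and $v$ with $f(w,t)=\exp(\sigma\alpha(w+t)^2-\beta w^2)$. By (6), the function $h$ is the constant $(1-2\sigma\alpha b)^{-1/2}$. Thus the distribution of $Y_m(u)$, which may be far from Gaussian, drops out.

To check the moment condition, note that $f_m\le e^{\alpha Y_m(x)^2}$ if $\sigma=1$, and $f_m\le e^{\alpha Y_m(u)^2}$ if $\sigma=-1$. Since $\alpha<1/4$, we can fix $\gamma>1$ with $\gamma\alpha<1/4$, and (8) allows $B=(1-4\gamma\alpha)^{-1/2}$. The function $\ell$ can be chosen independently of $b$ and $\sigma$. Lemma 3 therefore supplies a $\tau$ that depends only on $\delta$ and $\varepsilon$. Together with Lemma 1, it gives

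$$Ee^T\le2(1-2\sigma\alpha b)^{-M/2}e^{\eta M+19K}. \tag{11}$$

If (9) holds and $\delta_{K_0}\le\eta$, then

$$T\ge t_0:=M\left[\sigma\alpha+\alpha s-\beta(1-b)-\eta\right].$$

The inequality $y\le-\log(1-y)$ with $y=2\beta(1-b)$ gives

$$\beta(1-b)-\tfrac12\log(1-2\sigma\alpha b)\le-\tfrac12\log(1-2\sigma\alpha).$$

Also, $\sigma\alpha+\alpha s+\frac12\log(1-2\sigma\alpha)\ge I(s)$. For $\sigma=1$ this is (7). For $\sigma=-1$ the left side is larger by $\operatorname{artanh}(2\alpha)-2\alpha\ge0$. Hence (11) yields

$$\Pr(T\ge t_0)\le e^{-t_0}Ee^T\le2e^{-MI(s)+2\eta M+19K}. \tag{12}$$

Take $L\ge K_0$. Sum (12) over $x$ and $\sigma$, use (10), and apply Theorem 3(a) to $\delta_{K_0}$. This gives

$$\Pr(\delta_K>\delta)\le2(10eN)^{K_0}e^{-\eta^2M/2064}+4e^{-2\eta M+K(20+\log(3/\nu))}. \tag{13}$$

Since $M\ge K\log(N/K)$, we have $K\le M/\log L$ and $\log N\le M/\log L+M/L$. For large $L$, the right side of (13) is therefore at most $\frac12e^{-cM}$, with $c=\eta^2/5000$. $\square$

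**Proof of Theorem 2(b).** If $M<K$, then $\Phi$ annihilates a $K$-sparse unit vector, so $\delta_K\ge1$. Assume $M\ge K$.

Choose $s\in(\delta,1)$ with $(1-\varepsilon)I(s)\le(1-\varepsilon/2)I(\delta)$, and put

$$\Delta=s-\delta,\qquad\zeta=\Delta^2/10^5,\qquad n=\lfloor N/K\rfloor,\qquad k=\min\{K,\lfloor\zeta^2M/200\rfloor\}.$$

For large $L$ we have $k\ge k_0$ and $k\log n\ge MI(s)$. Indeed, if $k=K$, the second inequality follows from $MI(s)\le(1-\varepsilon/2)K\log(N/K)$. Otherwise it follows from $k\ge\zeta^2M/400$ and $n\ge\lfloor L\rfloor$. Lemma 4 now gives

$$\Pr\left(F^2\ge(1+s-\zeta)M\right)\ge e^{-\zeta M}.$$

If $\delta_K\le\delta$, then Lemma 1 gives $F^2\le(1+\delta)M+8\pi k\le(1+\delta+\zeta)M$. The square roots of the two levels differ by at least $\Delta\sqrt{M/32}$. By Lemma 5,

$$\Pr(\delta_K\le\delta)\le\exp\left(\zeta M-\frac{\Delta^2M}{41472}\right)\le e^{-\zeta M}.$$

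It remains to take the smaller of the two constants $c$. $\square$

**Proof of Theorem 4.** By (4) and Theorem 1(b), successive conditioning gives $E\exp(\sum_i\lambda_i\sqrt2\cos2\pi\theta_i)\le\exp(\sum_i\lambda_i^2)$. Applying the first identity in (6) to each row, we obtain

$$Ee^{\alpha\|Xx'\|^2}\le(1-4\alpha)^{-M/2}\qquad(\|x'\|\le1,\ 0\le\alpha<1/4). \tag{14}$$

The proofs of Theorems 3 and 2(a) use only union bounds and Markov bounds of the form $\Pr(T\ge t)\le e^{-t}Ee^T$. In each case $T$ has the form in Lemma 6, and $|t|\le M$.

In each case we also have $-T\le\alpha\|Xx'\|^2$ for some $\|x'\|\le1$ and $\alpha\le\delta/(2(1+\delta))$. For (12) with $\sigma=1$, take $x'=\sqrt{\beta/\alpha}\,u$, whose squared norm is $(1-b)/(1-2\alpha b)\le1$. In all other cases take $x'=x$. By (14), $Ee^{-T}\le((1+\delta)/(1-\delta))^{M/2}$, so Lemma 6 applies with $B$ depending only on $\delta$.

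Each of the stated Markov bounds is at least $e^{-M}$. Passing to the finite seed therefore at most doubles it. The factor $\frac12$ after (13) absorbs this doubling. $\square$

## 4. Results and Discussion

**Case 1. Sample distance and storage.** The threshold in Theorem 2 does not depend on $q$ or $d$. Taking $d=1$ needs $MN$ terms of the sequence, compared with about $5MN$ in [6] and $15MN$ in [4].

For fixed $\delta$ and $Q$, and $M$ of order $M^*$, Theorem 4 allows $\log P=O(K\log K\log(N/K))$. The pair $(p,a)$ then determines the matrix, and the recursion has no rounding error.

As an example, $\delta_{2K}<1/\sqrt2$ guarantees that $\ell_1$ minimization recovers every $K$-sparse vector [22]. Since $2/I(1/\sqrt2)<23.3$, taking $M\ge23.3K\log(N/K)$ suffices with high probability when $K$ and $N/K$ are large.

**Case 2. One initial value for all sizes.**

**Corollary 1.** *Fix $q,d,\delta,\varepsilon$ as in Theorem 2. For Lebesgue-almost every $z_0\in[-1,1]$ there is $L'$ such that, whenever $K\ge L'$ and $N\ge L'K$, we have $\delta_K\le\delta$ for all $M\ge(1+\varepsilon)M^*$ and $\delta_K>\delta$ for all $M\le(1-\varepsilon)M^*$.*

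**Proof.** For fixed $M$ the matrices are nested, so $\delta_K$ is non-decreasing in $N$. For each pair with $L\le K\le M$, it suffices to test the largest $N$ allowed in Theorem 2(a) and the smallest allowed in Theorem 2(b). Since $\sum_M2Me^{-cM}<\infty$, almost surely only finitely many pairs fail. Take $L'\ge L$ larger than all their values of $K$. The case $M<K$ is excluded in (a) and trivial in (b). $\square$

**Case 3. The failure probability.**

**Corollary 2.** *Fix $Q\ge4$ and $\delta\in(0,1)$. Suppose $K\to\infty$, $N/K\to\infty$ and $K\log(N/K)/M\to\kappa\in(0,I(\delta))$. Then, with the continuous seed,*

$$\frac1M\log\Pr(\delta_K>\delta)\to\kappa-I(\delta).$$

**Proof.** We have $K/M\to0$. Theorem 3(b), followed by $\nu\to0$, gives the upper bound. For the lower bound, apply Lemma 4 with $k=K$, $n=\lfloor N/K\rfloor$, $s\in(\delta,1)$ and $\zeta<(s-\delta)/2$. By Lemma 1, its event eventually implies $\delta_K\ge s-2\zeta>\delta$. Let $\zeta\to0$ and then $s\to\delta$. $\square$

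This identifies the best possible exponent in the probability bound [6, (21)] in this regime. It applies in particular to $q=8$, $d=1$.

**Case 4. Comparison with Gaussian matrices.** Fix $K$ and $\delta\in(0,1)$, and let $N\to\infty$ with $M/\log N\to\beta_0>0$. By [13, Corollary 2], a matrix with independent $N(0,1/M)$ entries has $\delta_K>\delta$ with probability tending to 1 if $\beta_0<K/I(\delta)$. For $Q\ge4$, Theorem 3(b) with small $\nu$ gives $\delta_K\le\delta$ with probability tending to 1 if $\beta_0>K/(I(\delta)+\delta^2/(48K))$. Hence, in the range

$$\frac K{I(\delta)+\delta^2/(48K)}<\beta_0<\frac K{I(\delta)},$$

the Chebyshev matrix has the RIP with high probability and the Gaussian matrix does not. For fixed $K$, this proves an advantage of the kind suggested in [6]. By Theorem 2(b), the relative gain over the formula $M^*$ vanishes when $K$ and $N/K$ both grow.

## 5. Conclusions

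The RIP of the Chebyshev chaotic measurement matrix needs neither an independence assumption nor a sample distance greater than one. For a continuous seed, fixed $\delta\in(0,1)$ and large $K$ and $N/K$, the threshold is $2K\log(N/K)/(\delta-\log(1+\delta))$ for every order of the map. Any fixed relative margin above this threshold also suffices for a random periodic orbit with a short seed.

Some questions remain. Necessity is proved only for the continuous seed, and the exact failure exponent only for $q^d\ge4$. When $K$ or $N/K$ stays bounded, we give sufficient conditions but no exact threshold. The results concern exact orbits and do not cover floating-point iteration.

## Appendix A

**Proof of Theorem 1.** The average of $\cos(2\pi r(\xi+t)/Q)$ over $\xi$ is $\cos(2\pi rt/Q)$ if $Q$ divides $r$, and zero otherwise. Taking $r=1,2$ gives (a). Since $V$ is centered and $|V|\le\sqrt2$, Hoeffding's lemma gives (b).

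For (c), use the expansion $e^{y\cos\phi}=\mathrm I_0(y)+2\sum_{r\ge1}\mathrm I_r(y)\cos r\phi$ in modified Bessel functions. These satisfy $|\mathrm I_r(y)|=\mathrm I_r(|y|)$, and $\mathrm I_r(|y|)$ is non-increasing in $r\ge0$ [23, §§10.35, 10.37]. With $y=\sqrt2|\lambda|$,

$$Ee^{\lambda V}\le\mathrm I_0(y)+2\sum_{r\ge1}\mathrm I_{rQ}(y)\le\mathrm I_0(y)+2\sum_{r\ge1}\mathrm I_{4r}(y).$$

The last expression is the average of $e^{y\cos\phi}$ over $\phi=0,\pi/2,\pi,3\pi/2$. It equals $(1+\cosh y)/2=\cosh^2(\lambda/\sqrt2)$. $\square$

## Appendix B

**Proof of Lemma 1.** By (4), $|\theta_{(j-1)M+m}-\varphi_{m,j}|\le Q^{-(M+1-m)}$. Since $\|x\|_1\le\sqrt K$, the numbers $(Xx)_m$ and $(\tilde Xx)_m$ are bounded by $\sqrt{2K}$ and differ by at most $2\pi\sqrt{2K}\,Q^{-(M+1-m)}$. Their squares differ by at most $8\pi KQ^{-(M+1-m)}$. Sum over $m$. $\square$

**Proof of Lemma 2.** By Lemma 1, it suffices to treat $\tilde X$ without the terms $8\pi K|\alpha|$ and $2\pi K$. Write $Y_m=Y_m(x)$ and $D_m=D_m(x)$.

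(a) Put $W_m=Y_m^2-1-D_{m+1}$. By (8), it has conditional mean zero given $\mathcal F_{m+1}$, and $E[e^{|W_m|/8}\mid\mathcal F_{m+1}]\le e^{1/4}\sqrt2<2$. Expanding the exponential gives, for $|\lambda|\le1/8$,

$$E[e^{\lambda W_m}\mid\mathcal F_{m+1}]\le1+64\lambda^2.$$

Hence $Ee^{\lambda\sum W_m}\le e^{64\lambda^2M}$. The variables $D_2,\dots,D_{M+1}$ are reversed martingale differences bounded by 1, so $Ee^{\lambda\sum D_{m+1}}\le e^{\lambda^2M/2}$. Since $\|\tilde Xx\|^2-M=\sum W_m+\sum D_{m+1}$, the Cauchy–Schwarz inequality with $\lambda=2\alpha$ gives the bound $e^{129\alpha^2M}$.

(b) It suffices to bound each row conditionally on $\mathcal F_{m+1}$. Let $Z=\sum_jx_j(r_j+r_j')/\sqrt2$, where the $r_j,r_j'$ are independent uniform signs. Theorem 1(c) and (6) give $E[e^{\alpha Y_m^2}\mid\mathcal F_{m+1}]\le Ee^{\alpha Z^2}$. The even moments of $Z$ are at most those of $g$, and $EZ^4=3-\sum x_j^4\le3-1/K$. Therefore

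$$Ee^{\alpha Z^2}\le(1-2\alpha)^{-1/2}-\frac{\alpha^2}{2K}\le(1-2\alpha)^{-1/2}e^{-\alpha^2/(3K)}.$$

For the other sign, each entry has conditional variance 1 and conditional fourth moment at most 2. So $1-Y_m^2$ is conditionally centered, is at most 1, and has conditional variance at most $2-1/K$. Using $e^{\alpha t}\le1+\alpha t+t^2(e^\alpha-1-\alpha)$ for $t\le1$, we obtain

$$\log E[e^{\alpha(1-Y_m^2)}\mid\mathcal F_{m+1}]\le\left(2-\frac1K\right)(e^\alpha-1-\alpha)\le-\alpha-\tfrac12\log(1-2\alpha)-\frac{\alpha^2}{2K}.$$

The last step compares $\sum_{l\ge2}2\alpha^l/l!$ with $\sum_{l\ge2}(2\alpha)^l/(2l)$ term by term. $\square$

## Appendix C

**Proof of Lemma 3.** We use the mean central limit theorem [24] in the following form. If $V_j$ are independent and centered, with $|V_j|\le b$ and total variance $\varsigma^2$, then every 1-Lipschitz function $\psi$ satisfies

$$\left|E\psi\left(\sum V_j\right)-E\psi(\varsigma g)\right|\le b. \tag{A1}$$

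Let $\chi=(1-\operatorname{dist}(\cdot,[-R,R]^4))_+$. Then $f\chi$ is $2\ell(R+1)$-Lipschitz on $\mathbb R^4$. By (8) and the inequalities of Chebyshev and Hölder, replacing $f$ by $f\chi$ lowers $E[f_m\mid\mathcal F_{m+1}]$ by at most $B(8/R^2)^{1-1/\gamma}$. Fix $R$ so that this is at most $\eta/16$. In case (b), the same replacement lowers $h(0)$ by at most $\eta/16$.

Call level $m$ *regular* if $|D_m(v_i)|\le\sqrt\tau$ for $i=1,2,3$. Given $\mathcal F_{m+1}$, the variable $D_m(v_i)$ is centered with variance at most $\|v_i\|_4^4\le\tau^2$. Hence

$$\Pr(\text{level }m\text{ is irregular}\mid\mathcal F_{m+1})\le3\tau\qquad(1\le m\le M+1). \tag{A2}$$

Suppose level $m+1$ is regular. The four arguments of $f_m$ are conditionally independent, because the supports are disjoint. By (8), the conditional standard deviation of $Y_m(v_i)$ is within $\tau^{1/4}$ of $\|v_i\|$. Replace the $Y_m(v_i)$ by $\|v_i\|g_i$ one at a time. By (A1), this changes the conditional expectation of $f\chi$ by at most $6\ell(R+1)(\sqrt2\tau+\tau^{1/4})$, which is at most $\eta/16$ for small $\tau$. Thus, when level $m+1$ is regular, $E[f_m\mid\mathcal F_{m+1}]$ is at most $H+\eta/8$ in case (a), and at least $h(0)-\eta/8$ in case (b).

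Decrease $\tau$ so that also $4B^2(3\tau)^{1-1/\gamma}\le\eta/8$. By Hölder's inequality and (A2),

$$4B\,E[f_m\mathbf 1_{m\text{ irregular}}\mid\mathcal F_{m+1}]\le\eta/8.$$

(a) Let $J_m=1$ if level $m$ is regular, and $J_m=4B$ otherwise. If level $m+1$ is regular, then $E[f_mJ_m\mid\mathcal F_{m+1}]\le H+\eta/4\le He^\eta$. If it is irregular, the same expectation is at most $B+\eta/8\le4BH$. In both cases,

$$E[f_mJ_m\mid\mathcal F_{m+1}]\le He^\eta J_{m+1}.$$

Iterate from $m=1$ to $m=M$, and use $J_1\ge1$ and $EJ_{M+1}\le1+12B\tau\le2$.

(b) The same estimates give

$$E[f_m\mathbf 1_{m\text{ regular}}\mid\mathcal F_{m+1}]\ge(h(0)-\eta/4)\mathbf 1_{m+1\text{ regular}}\ge h(0)e^{-\eta}\mathbf 1_{m+1\text{ regular}}.$$

Iterate, and note that level $M+1$ is regular with probability at least $1/2$. $\square$

## Appendix D

**Proof of Lemma 4.** Put $\alpha=s/(2(1+s))$, $\lambda=\zeta/16\le\alpha$ and $\eta=\zeta^2/200$. Thus $k\le\eta M$. Let $\psi(t)=\min\{t^2,R^2\}$, with $R$ so large that $Ee^{\alpha\psi(g)}\ge(1+s)^{1/2}e^{-\eta}$.

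We apply Lemma 3 several times, always with $u=0$, $\gamma=2$, $B=2e^{4\alpha R^2}$ and one common function $\ell$. For the one unbounded function below, the moment condition follows from (8) and $\lambda\le1/16$. Choose $k_0\ge5$ with $k_0^{-1/2}\le\tau$.

For a set $S$ of blocks, let $x_{\omega,S}$ be the restriction of $x_\omega$ to $S$. Put $\rho=|S|/k$ and $\mu_S=\rho(1+\rho s)\le2$. Define $\Psi_\omega=\sum_m\psi(Y_m(x_\omega))$ and $W_\omega=e^{\alpha\Psi_\omega}\mathbf 1_{A_\omega}$, where $A_\omega$ is the event

$$\Psi_\omega\ge(1+s-\zeta)M\qquad\text{and}\qquad\|\tilde Xx_{\omega,S}\|^2\le(\mu_S+\zeta)M\ \text{ for all }S.$$

*First moment.* Lemma 3(b) gives $Ee^{\alpha\Psi_\omega}\ge\frac12(1+s)^{M/2}e^{-2\eta M}$. We bound the contribution from each way in which $A_\omega$ can fail.

Lemma 3(a), applied to $e^{(\alpha-\lambda)\psi(t)}$, gives

$$E\left[e^{\alpha\Psi_\omega};\ \Psi_\omega<(1+s-\zeta)M\right]\le2(1+s)^{M/2}(1+2\lambda(1+s))^{-M/2}e^{(\lambda(1+s-\zeta)+\eta)M}.$$

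Next apply it to $e^{\alpha\psi(t_1+t_2)+\lambda t_1^2}$, with $v_1=x_{\omega,S}$ and $v_2=x_\omega-v_1$. By two uses of (6), the Gaussian expectation is at most $(1+s)^{1/2}(1-2\lambda\mu_S)^{-1/2}$. Hence

$$E\left[e^{\alpha\Psi_\omega};\ \|\tilde Xx_{\omega,S}\|^2>(\mu_S+\zeta)M\right]\le2(1+s)^{M/2}(1-2\lambda\mu_S)^{-M/2}e^{(-\lambda(\mu_S+\zeta)+\eta)M}.$$

We have $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. So both right-hand sides are at most

$$2(1+s)^{M/2}e^{(\eta-\lambda\zeta+8\lambda^2)M}=2(1+s)^{M/2}e^{-5.25\eta M}.$$

There are at most $2^{k+1}$ such terms, and $5\le k\le\eta M$. Therefore

$$EW_\omega\ge\tfrac14(1+s)^{M/2}e^{-2\eta M}. \tag{A3}$$

*Second moment.* Suppose $\omega$ and $\omega'$ agree exactly on $S$. Write $x_\omega=v_1+v_2$ and $x_{\omega'}=v_1+v_3$, where $v_1=x_{\omega,S}$. These three vectors have disjoint supports. Put

$$\beta=\frac\alpha{1-2\alpha(1-\rho)}=\frac s{2(1+\rho s)},\qquad f(t_1,t_2,t_3)=e^{\alpha\psi(t_1+t_2)+\alpha\psi(t_1+t_3)-\beta t_1^2}.$$

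The definition of $A_\omega$ gives $W_\omega W_{\omega'}\le e^{\beta(\mu_S+\zeta)M}\prod_mf_m$. By (6), the Gaussian expectation of $f$ is at most

$$(1-2\alpha(1-\rho))^{-1}(1-2\beta\rho)^{-1/2}=(1+s)(1+\rho s)^{-1/2}.$$

Since $\beta\mu_S=\rho s/2$ and $\beta\le1/2$, Lemma 3(a) yields

$$EW_\omega W_{\omega'}\le2(1+s)^Me^{(I(\rho s)+\zeta/2+\eta)M}.$$

By convexity, $I(\rho s)\le\rho I(s)$. At most $n^{2k-\rho k}$ ordered pairs agree exactly on $S$. Summing over $S$, we obtain

$$E\Big(\sum_\omega W_\omega\Big)^2\le2^{k+1}n^{2k}(1+s)^Me^{(\zeta/2+\eta)M}\max\{1,\ n^{-k}e^{MI(s)}\}. \tag{A4}$$

By (A3), (A4) and the Cauchy–Schwarz inequality, some $A_\omega$ occurs with probability at least

$$2^{-k-5}e^{-(\zeta/2+5\eta)M}\min\{1,\ n^ke^{-MI(s)}\}.$$

Now $2^{k+5}\le e^{2\eta M}$ and $7\eta\le\zeta/2$. On $A_\omega$ we have $F^2\ge\Psi_\omega\ge(1+s-\zeta)M$. The lemma follows. $\square$

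**Proof of Lemma 5.** Talagrand's inequality [25, Theorem 4.1.1] states that, on a product probability space, $\Pr(A)\Pr(d_T(\cdot,A)\ge r)\le e^{-r^2/4}$, where

$$d_T(\Xi,A)=\sup_{c\ge0,\ \|c\|\le1}\ \inf_{\Xi'\in A}\ \sum_ic_i\mathbf 1_{\Xi_i\ne\Xi_i'}.$$

Take the independent coordinates $\Xi_{l,j}=\xi_{(j-1)M+l}$ for $l\le M$, and $\Xi_{M+1,j}=U_j$. Changing $\Xi_{l,j}$ changes $\tilde X_{m,j}$ by at most $2\sqrt2\pi\,2^{-(l-m)}$ for $m\le l$, and changes no other entry.

Given $\Xi$, choose $x=x_\omega$ and a unit vector $y$ with $F(\Xi)=\langle y,\tilde Xx\rangle$. For every $\Xi'$,

$$F(\Xi)-F(\Xi')\le\sum_{l,j}c_{l,j}\mathbf 1_{\Xi_{l,j}\ne\Xi'_{l,j}},\qquad c_{l,j}=2\sqrt2\pi|x_j|\sum_{m\le\min(l,M)}2^{-(l-m)}|y_m|.$$

Young's convolution inequality gives $\|c\|\le4\sqrt2\pi<18$. So $F(\Xi)\ge t'$ implies $d_T(\Xi,\{F\le t\})\ge(t'-t)/18$, and the lemma follows. $\square$

## Appendix E

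**Proof of Lemma 6.** Choose an even integer $r$ with $(B+2)M\le r\le(B+4)M$, and put

$$G(\theta)=\left(1+\frac{T-t}r\right)^r.$$

Then $G\ge0$ everywhere, and $G\ge1$ where $T\ge t$.

If $T-t\ge-r$, then $G\le e^{T-t}$. Otherwise, the inequality $y\le e^{y-1}$ with $y=(t-T)/r-1$ gives $G\le e^{t-T-2r}$. Under the continuous seed, therefore,

$$EG\le e^{-t}Ee^T+e^{M+BM-2r}\le e^{-t}Ee^T+\tfrac12e^{-M}. \tag{A5}$$

Each entry of $X$ has the form $\sqrt2\cos(2\pi Q^i\theta)$ with $i<MN$. Hence $T$ is a trigonometric polynomial whose Fourier coefficients have absolute sum at most $2KM$. Since $r\ge3M$, the coefficients of $G$ have absolute sum at most $(1+K)^r\le(2K)^r$. Its frequencies are at most $2rQ^{MN}$ in absolute value.

Under the finite seed, the mean of $e^{2\pi in\theta}$ is $\Pr(p\mid n)$. A non-zero integer $n$ has at most $\log|n|/\log P$ prime divisors in $[P,2P]$. By Chebyshev's estimate, this interval contains at least $c_0P/\log P$ primes, with an absolute constant $c_0>0$. Therefore

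$$|E_{\rm fin}G-EG|\le\frac{(2K)^r\log(2rQ^{MN})}{c_0P}\le\tfrac12e^{-M},$$

provided $C$ is large enough in terms of $B$. Since $\Pr_{\rm fin}(T\ge t)\le E_{\rm fin}G$, the lemma follows from (A5). $\square$
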